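# A One-Step Proof of Convergent Privacy Loss for Differentially Private SGD with Bounded Domain and Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Zhang, He, Wu and Xing (2025) showed that the Rényi privacy loss of clipped and projected Differentially Private Stochastic Gradient Descent (DPSGD) stays bounded for smooth non-convex losses. Their proof propagates a shifted Rényi divergence through the iterations, and its refined version imports a delicate estimate for the sampled Gaussian mechanism. We obtain the same explicit bounds, with the same constants, using neither tool. The convergent bound follows by conditioning on the two penultimate iterates, and the sampled Gaussian estimate follows from one quadratic inequality. The proof is self-contained and covers both directions of the divergence. The big-O theorem as printed is false for very small domains, and in one direction for large Rényi orders. We give a counterexample and prove the theorem with the two resulting amendments.

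## 1 Introduction

DPSGD (Abadi et al. 2016) protects training data by clipping gradients and adding Gaussian noise. Composition theorems charge for every iteration, so the privacy bound they give grows with the number of iterations $T$. When only the final model is released, the true loss can be much smaller.

Feldman et al. (2018) introduced the shifted Rényi divergence to capture this effect. Altschuler and Talwar (2022) used it to obtain a bound independent of $T$ for convex losses on a bounded domain. Kong and Ribero (2024) and Chien and Li (2024) extended the method to non-convex losses.

The main theorem of Liang et al. (2025, Theorem 3.4) gives a closed form under $L$-smoothness alone. In the notation of Section 2, it asserts $(\alpha,\varepsilon)$-Rényi differential privacy (RDP) with

$$
\varepsilon=\mathcal O\Big(\frac{\alpha C^2}{nb\sigma^2}\min\{T,\overline T\}\Big),\qquad \overline T=\frac{(1+\eta L)^2nbD^2}{\eta^2C^2}.\tag{1}
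$$

The full statement, in their Appendix B.3, replaces both occurrences of $nb$ by $n^2$ under further conditions on $b$, $\sigma$ and $\alpha$.

Statement (1) says more than their proof gives, in two respects. First, the proof yields $1+\overline T$ in place of $\overline T$. Second, it uses convexity in the second argument of the divergence, so it treats only the direction in which the larger dataset comes second. Section 4 shows that (1) is false on both counts. We therefore prove the explicit inequalities behind (1) for all parameters, and add valid bounds for the missing direction. Table 1 compares the proofs.

**Table 1.** Ingredients of the convergent bounds for randomly sampled batches.

| Reference | Bound uniform in $T$ | Cost of sampling |
|---|---|---|
| Chien and Li (2024) | shifted divergence, $W_\infty$ tracking, allocation of shifts | evaluated numerically |
| Liang et al. (2025) | shifted divergence, two reduction lemmas, recursion over shifts | partial convexity; Mironov, Talwar and Zhang (2019) for the $1/n^2$ rate |
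| This paper | conditioning on the last step | proved directly, in both directions |

### 1.1 Contributions

- We derive the linear bound and the convergent bound from a single comparison of one iteration started at two fixed points. No shifted divergence, Wasserstein distance or sequence of shifts appears.
- We give a short proof of the sampled Gaussian bound of Mironov, Talwar and Zhang (2019, Theorem 11), with the same constant and a weaker hypothesis. Their proof needs a separate theorem comparing the two directions, a split of the integral, and a three-case tail analysis. Ours treats both directions in one calculation.
- We show that neither amendment to (1) can be dropped.

### 1.2 Other Related Works

Viewing the last iteration as output perturbation is a known baseline, mentioned by both Chien and Li (2024) and Liang et al. (2025). Our observation is that it already gives the bound of Liang et al. if the shared part of the batch is fixed while the presence of the differing record stays random. Their own optimization points this way, since it stops the recursion at time $T-1$. The same choice in the bound of Chien and Li gives an expression of the same shape. Asoodeh and Diaz (2023) also avoid shifted divergences, and obtain convergent $(\epsilon,\delta)$ bounds by contraction of Markov kernels.

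Several devices below are borrowed. Splitting the noise in two comes from Altschuler and Talwar (2022) and is also used by Liang et al. Conditioning on the shared batch appears in Mironov, Talwar and Zhang (2019), and for fixed-size batches in Birrell et al. (2024). Differentiating a divergence along a Gaussian flow is classical, and Chourasia, Ye and Shokri (2021) apply it to privacy. The breakdown of amplification by sampling at large orders is known from Bun et al. (2018) and Wang, Balle and Kasiviswanathan (2019). We know of no earlier use of the self-bounding inequality (7).

### 1.3 Organization

Section 2 fixes the setting, Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The appendices contain the complete proofs of the upper bounds.

## 2 Preliminaries

**Notations.** Adjacent datasets are written $\mathcal D$ and $\mathcal D'=\mathcal D\cup\{\xi^*\}$, and $n$ may be the size of either. The batch size is $b\le|\mathcal D|$. We put $q=b/n$ and $p=b/|\mathcal D'|\le q$. Primes mark the run on $\mathcal D'$.

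### 2.1 Rényi Differential Privacy (RDP)

**Definition 2.1** (RDP; Mironov 2017). For $\alpha>1$ and random variables $V\sim P$, $V'\sim P'$, let

$$
D_\alpha(V\|V')=D_\alpha(P\|P')=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dP'}\Big)^\alpha dP',
$$

with value $\infty$ unless $P\ll P'$. A mechanism is $(\alpha,\varepsilon)$-RDP if its outputs on adjacent datasets have divergence at most $\varepsilon$ in both directions.

We need one general property, a standard consequence of Jensen's inequality that is proved in Appendix A.

**Lemma 2.2** (Conditioning). *Let $P_z$ be the law of $V$ given $U=z$, and $P'_z$ the law of $V'$ given $U'=z$. Then*

$$
D_\alpha(V\|V')\le D_\alpha(U\|U')+\sup_z D_\alpha(P_z\|P'_z).
$$

The case $P_z=P'_z$ is post-processing. The case $U=U'$ allows us to fix shared randomness at its worst value.

For $Z\sim\mathcal N(0,1)$ and $r\ge0$, put $X_r=e^{\sqrt rZ-r/2}$. Completing the square gives, for real $\lambda$ and measurable $f\ge0$,

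$$
\mathbb E[X_r^\lambda f(X_r)]=e^{\lambda(\lambda-1)r/2}\,\mathbb E[f(e^{\lambda r}X_r)].\tag{2}
$$

Under $\mathcal N(0,\tau^2I_d)$, the likelihood ratio of $\mathcal N(u,\tau^2I_d)$ has the law of $X_r$ with $r=\|u\|^2/\tau^2$. By (2), these two Gaussians have divergence $\alpha\|u\|^2/(2\tau^2)$ in either direction.

### 2.2 DPSGD with Double Clipping (DPSGD-DC)

Let $\mathcal K\subseteq\mathbb R^d$ be a closed convex set that contains $0$ and has diameter $D$. For the loss $l_\xi$ of a record $\xi$, let $g_\xi=\operatorname{clip}_C\circ\nabla l_\xi$, where $\operatorname{clip}_C$ is the projection onto the ball of radius $C$. With step size $\eta$, noise scale $\sigma$ and $s=\eta\sigma$, the algorithm starts at $\theta_0=0$ and iterates

$$
\theta_{t+1}=\Pi_{\mathcal K}\big(\Gamma_{\mathcal B_t}(\theta_t)+\zeta_t\big),\qquad
\Gamma_{\mathcal B}(x)=x-\frac\eta b\sum_{\xi\in\mathcal B}g_\xi(x),\qquad
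\zeta_t\sim\mathcal N(0,s^2I_d).
$$

As in Liang et al., $|\mathcal B_t|=b$. Each batch is a uniform subset of that size, and all batches and noises are independent. Only $\theta_T$ is released, where $T\ge1$. The case $\mathcal K=\mathbb R^d$, $D=\infty$ is called DPSGD-GC.

## 3 Main Theoretical Results

**Assumption 3.1** ($L$-smoothness). Every $\nabla l_\xi$ is $L$-Lipschitz.

### 3.1 Privacy Analysis of One Iteration

Fix $\beta\in(0,1)$, and let $W\sim\mathcal N(0,\beta s^2I_d)$ and $J\sim\operatorname{Bernoulli}(p)$ be independent. Write $\Psi(x)$ for the result of one iteration from $x$ on $\mathcal D$, and $\Psi'(y)$ for the result of one iteration from $y$ on $\mathcal D'$.

**Lemma 3.2** (One-step comparison). *Suppose that Assumption 3.1 holds and that $D_\alpha(W\|W+Jv)\le\varepsilon_0$ whenever $\|v\|\le2\eta C/b$. Then for all $x,y$,*

$$
D_\alpha(\Psi(x)\|\Psi'(y))\le\varepsilon_0+\frac{\alpha(1+\eta L)^2\|x-y\|^2}{2(1-\beta)\eta^2\sigma^2}.\tag{3}
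$$

*The same holds with the direction of the divergence reversed in both hypothesis and conclusion.*

*Proof sketch.* Couple the batches so that they differ by one swap with probability $p$. The noise $W$ hides the swap, and the remaining noise hides the starting point. See Appendix B.1. ∎

To evaluate $\varepsilon_0$, put

$$
\rho=\frac{4C^2}{\beta b^2\sigma^2},\qquad
\kappa=\min\Big\{\frac nb,\ e^{(\alpha-1)\rho/2}\Big\},
$$

$$
\varepsilon_1=\frac{\alpha q\rho}2=\frac{2\alpha C^2}{\beta nb\sigma^2},\qquad
\varepsilon_2=2\alpha q^2\rho=\frac{8\alpha C^2}{\beta n^2\sigma^2}.
$$

The refined rate uses the conditions

$$
q\le\tfrac15,\qquad \rho\le\tfrac1{16},\qquad q\,(e^{2\alpha\rho}-1)\le\tfrac12.\tag{4}
$$

They follow from the additional hypotheses of Liang et al., as checked in Appendix B.4.

**Lemma 3.3** (Sampled Gaussian). *Let $\alpha>1$ and $\|v\|\le2\eta C/b$. Then:*

1. $D_\alpha(W\|W+Jv)\le\varepsilon_1$.
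2. $D_\alpha(W+Jv\|W)\le\kappa\varepsilon_1$.
3. *Under (4), both divergences are at most $\varepsilon_2$.*

*Proof sketch.* All three claims concern moments of $1-p+pX_r$. The first follows from the AM–GM inequality and the second from Minkowski's inequality. For the third, the derivative of the moment in $r$ satisfies a quadratic inequality. See Appendix B.2. ∎

### 3.2 Privacy Analysis of DPSGD

**Theorem 3.4** (Privacy guarantee for DPSGD-DC). *Let Assumption 3.1 hold, let $\alpha>1$ and $\beta\in(0,1)$, and define*

$$
\mathcal E(\varepsilon_0)=\min\Big\{T\varepsilon_0,\ \ \varepsilon_0+\frac{\alpha(1+\eta L)^2D^2}{2(1-\beta)\eta^2\sigma^2}\Big\}.
$$

1. *For all parameters, $D_\alpha(\theta_T\|\theta'_T)\le\mathcal E(\varepsilon_1)$.*
2. *For all parameters, the algorithm is $(\alpha,\mathcal E(\kappa\varepsilon_1))$-RDP.*
3. *Under (4), the algorithm is $(\alpha,\mathcal E(\varepsilon_2))$-RDP.*

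*Proof sketch.* Apply (3) at every step with $x=y$, or at the last step alone with $\|x-y\|\le D$. See Appendix B.3. ∎

**Remark 3.5.** The two terms of $\mathcal E(\varepsilon_1)$ are exactly the explicit bounds in Appendices B.2 and B.3 of Liang et al., and $\varepsilon_2$ is exactly their refined cost per step. For constant $\beta$,

$$
\mathcal E(\varepsilon_1)=\mathcal O\Big(\frac{\alpha C^2}{nb\sigma^2}\min\{T,1+\overline T\}\Big),\qquad
\mathcal E(\varepsilon_2)=\mathcal O\Big(\frac{\alpha C^2}{n^2\sigma^2}\min\Big\{T,1+\frac nb\overline T\Big\}\Big).
$$

These are the two printed rates whenever the burn-in time, $\overline T$ or $n\overline T/b$, is at least one iteration. The first rate holds in both directions if $(\alpha-1)\rho=\mathcal O(1)$, and also under (4), where $\varepsilon_2\le\varepsilon_1$. Taking $D=\infty$ gives the corresponding bounds for DPSGD-GC.

**Remark 3.6.** Smoothness serves only to bound $\|\Gamma_{\mathcal B}(x)-\Gamma_{\mathcal B}(y)\|$. Clipping alone bounds this by $D+2\eta C$ on $\mathcal K$, as Asoodeh and Diaz (2023) noted. The theorem therefore holds without Assumption 3.1 if $(1+\eta L)D$ is replaced by $D+2\eta C$.

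## 4 Evaluation on an Explicit Example

Take $d=1$, $\mathcal K=[-D/2,D/2]$ and $|\mathcal D|=n$. Let $l_\xi=0$ for $\xi\in\mathcal D$, and let $l_{\xi^*}(\theta)=-C\theta$. These losses are $L$-smooth for every $L$. With $h=C/(b\sigma)$ and independent copies $Z_t,J_t$ of $Z,J$, the two runs are

$$
\theta_{t+1}=\Pi_{\mathcal K}(\theta_t+sZ_t),\qquad
\theta'_{t+1}=\Pi_{\mathcal K}\big(\theta'_t+s(Z_t+J_th)\big).
$$

**Effect of a small diameter.** Let $D\to0$ with all other parameters fixed. The projection preserves signs, and the penultimate iterates tend to $0$. Hence

$$
\Pr[\theta_T>0]\to\tfrac12,\qquad \Pr[\theta'_T>0]\to\tfrac12+p\Pr[0<Z<h]>\tfrac12.
$$

By post-processing, both divergences stay bounded away from zero. Yet (1) and its refined version tend to zero. So the term $1$ in Remark 3.5 cannot be removed.

**Effect of a large order.** Let $T=1$ and $(\alpha-1)h^2>4\log(1/p)$. At an interior point $sZ$ of $\mathcal K$, the likelihood ratio of $\theta_1'$ to $\theta_1$ is $1-p+pX_{h^2}\ge pX_{h^2}$. Monotone convergence and (2) give

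$$
\liminf_{D\to\infty}D_\alpha(\theta'_1\|\theta_1)\ \ge\ \frac{\alpha h^2}2-\frac{\alpha}{\alpha-1}\log\frac1p\ >\ \frac{\alpha h^2}4=\frac n{4b}\cdot\frac{\alpha C^2}{nb\sigma^2}.
$$

Since $n/b$ is arbitrary, (1) fails in this direction, and $\kappa$ must be of order $n/b$ here. The failure occurs once $\alpha-1>4h^{-2}\log\frac{n+1}b$, while the last condition in (4) allows $\alpha\le\frac\beta8h^{-2}\log(1+\frac n{2b})$. For constant $\beta$, the range of orders in part 3 is thus optimal up to a constant factor.

## 5 Conclusions

The convergent privacy bound for smooth non-convex DPSGD-DC is a property of its final iteration. Conditioning on the penultimate iterates and estimating one scalar moment recover the constants of Liang et al. and supply the missing direction. We have not revisited their utility bounds. Any calibration of the noise through (1) should include the amendments in Theorem 3.4.

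## Appendix A: Preliminaries

*Proof of Lemma 2.2.* Assume that the right side is finite. Let $f$ be the likelihood ratio of $U$ to $U'$, and let $f_z=dP_z/dP'_z$. The likelihood ratio of $V$ to $V'$ is $\mathbb E[f(U')f_{U'}(V')\mid V']$. By Jensen's inequality, its $\alpha$-th moment is at most

$$
\mathbb E\big[f(U')^\alpha f_{U'}(V')^\alpha\big]\le\mathbb E[f(U')^\alpha]\cdot\sup_z\int f_z^\alpha\,dP'_z.
$$

Take logarithms and divide by $\alpha-1$. ∎

## Appendix B: Proofs for Privacy Analysis

### B.1 Proof of Lemma 3.2

Draw a uniform $b$-subset $\mathcal B$ of $\mathcal D$ and a uniform element $j\in\mathcal B$, independently of $J$. Form $\mathcal B'$ from $\mathcal B$ by replacing $j$ with $\xi^*$ if $J=1$. Then $\mathcal B'$ contains $\xi^*$ with probability $b/|\mathcal D'|$, and its other elements are uniform in either case. So $\mathcal B'$ is a uniform $b$-subset of $\mathcal D'$.

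By Lemma 2.2, we may fix $(\mathcal B,j)$, omit the projection, and subtract $\Gamma_{\mathcal B}(y)$ from both outputs. Write the noise as $W_0+W$, with an independent $W_0\sim\mathcal N(0,(1-\beta)s^2I_d)$. It remains to compare

$$
(u+W_0)+W\qquad\text{and}\qquad W_0+(W+Jv),
$$

where

$$
u=\Gamma_{\mathcal B}(x)-\Gamma_{\mathcal B}(y),\qquad v=\frac\eta b\big(g_j(y)-g_{\xi^*}(y)\big).
$$

Clipping is a projection onto a convex set, so it is $1$-Lipschitz and $\|u\|\le(1+\eta L)\|x-y\|$. Also $\|v\|\le2\eta C/b$. Lemma 2.2 with $U=u+W_0$ and $U'=W_0$ bounds the divergence by

$$
D_\alpha(u+W_0\|W_0)+D_\alpha(W\|W+Jv)\le\frac{\alpha\|u\|^2}{2(1-\beta)s^2}+\varepsilon_0.
$$

This proves (3). Every step remains valid with the two arguments exchanged. ∎

### B.2 Proof of Lemma 3.3

Let $r=\|v\|^2/(\beta s^2)\le\rho$, $X=X_r$ and $Y=1-p+pX$. Under the law of $W$, the likelihood ratio of $W+Jv$ is distributed as $Y$. Therefore

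$$
D_\alpha(W\|W+Jv)=\frac{\log\mathbb E\,Y^{1-\alpha}}{\alpha-1},\qquad
D_\alpha(W+Jv\|W)=\frac{\log\mathbb E\,Y^{\alpha}}{\alpha-1}.\tag{5}
$$

**Part 1.** The AM–GM inequality gives $Y\ge X^p$. By (2) with $\lambda=-p(\alpha-1)$, the first divergence is at most

$$
\frac{pr}2\big(1+p(\alpha-1)\big)\le\frac{\alpha pr}2\le\varepsilon_1.
$$

**Part 2.** Put $a=(\alpha-1)r/2$. Minkowski's inequality and (2) give $(\mathbb E\,Y^\alpha)^{1/\alpha}\le1+p(e^a-1)$. The logarithm of the right side is at most $a$, and also at most $p(e^a-1)\le pae^a$. So the second divergence is at most

$$
\frac{\alpha r}2\min\{1,pe^a\}\le\kappa\varepsilon_1.
$$

**Part 3.** Let $\gamma\in\{\alpha,1-\alpha\}$. In both cases $\gamma(\gamma-1)=\alpha(\alpha-1)>0$, so $z\mapsto z^\gamma$ is convex on $(0,\infty)$. Regard

$$
F=\mathbb E\,Y^\gamma,\qquad G=\mathbb E[X^2Y^{\gamma-2}]
$$

as functions of $r\in[0,\rho]$. Since $4/5\le Y\le1+X$, all integrands below grow at most exponentially in $|Z|$. Thus $F$ is continuous, and it may be differentiated under the expectation for $r>0$. Gaussian integration by parts, $\mathbb E[Zf(X)]=\sqrt r\,\mathbb E[Xf'(X)]$, gives

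$$
F'=\frac{\gamma p}2\,\mathbb E\Big[XY^{\gamma-1}\Big(\frac Z{\sqrt r}-1\Big)\Big]=\frac{\alpha(\alpha-1)p^2}2\,G.\tag{6}
$$

Put $w=pX/Y\in(0,1)$, so that $1-p+pe^{2r}X=Y(1-w+we^{2r})$. Conditions (4) imply $e^r/(1-p)^2\le2$ and $p(e^{2\gamma r}-1)\le\frac12$. Hence

$$
\begin{aligned}
G&\le(1-p)^{-2}\,\mathbb E[X^2Y^\gamma] &&\text{since }Y\ge1-p\\
&\le2\,\mathbb E\big[Y^\gamma(1-w+we^{2r})^\gamma\big] &&\text{by (2) with }\lambda=2\\
&\le2\,\mathbb E\big[Y^\gamma(1-w+we^{2\gamma r})\big] &&\text{by convexity}\\
&\le2F+\mathbb E[XY^{\gamma-1}] &&\text{since }w(e^{2\gamma r}-1)\le X/(2Y)\\
&\le2F+\sqrt{FG} &&\text{by Cauchy–Schwarz.}
\end{aligned}\tag{7}
$$

So $m=\sqrt{G/F}$ satisfies $m^2\le2+m$, which forces $m\le2$. By (6), $(\log F)'\le2\alpha(\alpha-1)p^2$. Since $F(0)=1$, both divergences in (5) are at most $2\alpha p^2r\le\varepsilon_2$. ∎

### B.3 Proof of Theorem 3.4

Suppose that the hypothesis of Lemma 3.2 holds with $\varepsilon_0$.

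**Linear bound.** Apply Lemma 2.2 with $U=\theta_t$ and $U'=\theta'_t$, and then (3) with $x=y$:

$$
D_\alpha(\theta_{t+1}\|\theta'_{t+1})\le D_\alpha(\theta_t\|\theta'_t)+\varepsilon_0.
$$

As $\theta_0=\theta'_0$, we get $D_\alpha(\theta_T\|\theta'_T)\le T\varepsilon_0$.

**Convergent bound.** Run the two processes independently, and apply Lemma 2.2 with $U=U'=(\theta_{T-1},\theta'_{T-1})$. Both coordinates lie in $\mathcal K$, so (3) gives

$$
D_\alpha(\theta_T\|\theta'_T)\le\sup_{x,y\in\mathcal K}D_\alpha(\Psi(x)\|\Psi'(y))\le\varepsilon_0+\frac{\alpha(1+\eta L)^2D^2}{2(1-\beta)\eta^2\sigma^2}.
$$

Thus $D_\alpha(\theta_T\|\theta'_T)\le\mathcal E(\varepsilon_0)$, and the same argument applies in the reverse direction. By Lemma 3.3, we may take $\varepsilon_0=\varepsilon_1$ in the displayed direction. Since $\kappa\ge1$, we may take $\varepsilon_0=\kappa\varepsilon_1$ in both directions. Under (4), we may take $\varepsilon_0=\varepsilon_2$ in both. ∎

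### B.4 The Hypotheses of Liang et al. Imply (4)

Their refined bound assumes $b\le n/5$, $\sigma>8C/(b\sqrt\beta)$ and $\alpha\le\alpha^*$. The first two assumptions say that $q\le1/5$ and $\rho<1/16$. The order $\alpha^*$ is the largest one satisfying two inequalities, of which we need only the first:

$$
\alpha^*\le\frac1{2\rho}\log\Big(1+\frac1{q(\alpha^*-1)}\Big)+\log\rho.
$$

Since $\log\rho<0$, it gives $q(e^{2\alpha\rho}-1)\le1/(\alpha^*-1)$, which is at most $1/2$ if $\alpha^*\ge3$. If $\alpha^*<3$, then $q(e^{2\alpha\rho}-1)\le(e^{3/8}-1)/5<1/2$. ∎

## References

- Abadi, M.; Chu, A.; Goodfellow, I.; McMahan, H. B.; Mironov, I.; Talwar, K.; and Zhang, L. 2016. Deep learning with differential privacy. *CCS*.
- Altschuler, J. M.; and Talwar, K. 2022. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*. arXiv:2205.13710.
- Asoodeh, S.; and Diaz, M. 2023. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.
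- Birrell, J.; Ebrahimi, R.; Behnia, R.; and Pacheco, J. 2024. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456.
- Bun, M.; Dwork, C.; Rothblum, G. N.; and Steinke, T. 2018. Composable and versatile privacy via truncated CDP. *STOC*.
- Chien, E.; and Li, P. 2024. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.
- Chourasia, R.; Ye, J.; and Shokri, R. 2021. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.
- Feldman, V.; Mironov, I.; Talwar, K.; and Thakurta, A. 2018. Privacy amplification by iteration. *FOCS*. arXiv:1808.06651.
- Kong, W.; and Ribero, M. 2024. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237.
- Liang, H.; Zhang, W.; He, X.; Wu, K.; and Xing, H. 2025. An improved privacy and utility analysis of differentially private SGD with bounded domain and smooth losses. arXiv:2502.17772.
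- Mironov, I. 2017. Rényi differential privacy. *CSF*.
- Mironov, I.; Talwar, K.; and Zhang, L. 2019. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.
- Wang, Y.-X.; Balle, B.; and Kasiviswanathan, S. 2019. Subsampled Rényi differential privacy and analytical moments accountant. *AISTATS*. arXiv:1808.00087.
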